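# Efficiency bounds for spectral estimation of inhomogeneous spatial point processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a band average of the pseudo-spectrum can be estimated from one inhomogeneous point pattern. The true process is a slowly varying independent thinning of a stationary process with finite dependence range and bounded correlation functions. No likelihood is assumed. When only second-order intensity reweighted stationarity is known, we find the exact local asymptotic minimax constant, for any number of types and at every non-zero frequency. For one type, it is the variance of the Feldman–Kaiser–Peacock weighted periodogram. When the thinning structure is also known, the constant is given by an information operator on local statistics of all orders. We prove this for one type, under a mutual information condition met by finite-range Cox and Matérn processes, at almost every frequency and for all but countably many scalings of the intensity. Unless the intensity is constant or the process is Poisson, the second constant is strictly smaller at almost every frequency, so that every tapered periodogram is inefficient. The ratio of the constants can be arbitrarily large. Both are approached by estimators that do not use the law of the stationary process.

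## 1 Introduction

Spectral analysis of point patterns has relied on the periodogram since Bartlett (1964). Rajala et al. (2023) and Yang and Guan (2024) developed its theory under stationarity. Ding, Yang and Shin (2025), hereafter DYS25, treated the second-order intensity reweighted stationary (SOIRS) processes of Baddeley et al. (2000). They showed that the smoothed periodogram estimates an average of local spectra, which they call the pseudo-spectrum. They leave aside the choice of taper, and they argue for the ordinary periodogram over its intensity reweighted version. This raises a basic question: what is the best possible spectral estimator for an inhomogeneous pattern, and is it a periodogram at all?

The available answers concern rates or restricted classes of estimators. Mastrilli (2025) obtained minimax rates for stationary point processes. In cosmology, Feldman, Kaiser and Peacock (1994), hereafter FKP, found the best taper when the Fourier coefficients are treated as Gaussian. Tegmark (1997) and Abramo et al. (2016) derived the corresponding Gaussian Fisher matrices for one and several types, and Smith and Marian (2015) optimized the weights within a halo model. For Gaussian time series, the whole statistical experiment is understood (Golubev et al., 2010). A point pattern, however, is not Gaussian, and asymptotic normality of its Fourier coefficients does not limit what other statistics can achieve. We know of no earlier exact bound, valid for all estimators, for the spectrum of an inhomogeneous point process.

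In this article, we give such bounds for band averages of the spectrum, at thinnings of finitely dependent stationary processes with bounded correlation functions (Section 2). Theorem 3.1 gives the exact constant in the multivariate SOIRS model. In particular, it proves the optimality of the FKP estimator among all estimators, without a Gaussian assumption.

Many standard SOIRS models, including the Cox models simulated in DYS25, are thinnings of stationary processes. For a single type, Theorem 3.2 gives the exact constant when this is known. It requires a mutual information condition, and excludes a null set of frequencies and countably many scalings of the intensity. Theorem 3.3 shows that, for every inhomogeneous non-Poisson process in our class, higher-order statistics improve on all tapered periodograms at almost every frequency. Section 4 constructs the estimators. Proofs are in the Appendix.

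The two bounds parallel two theories for independent data: efficiency under moment restrictions (Chamberlain, 1987), and information operators and augmented estimators for incomplete data (van der Vaart, 1991; Robins et al., 1994). Here there is a single dependent observation. The least favourable alternatives must satisfy infinitely many translation invariance constraints exactly, and conditioning on a thinned pattern may create long-range dependence.

## 2 The estimation problem

### 2.1 Preliminaries

Distances in $\mathbb R^d$ are in the sup norm. Let $B_r=[-r,r]^d$, $I=B_{1/2}$ and $D_n=AI$, where $A=A(n)\to\infty$. The dilation and erosion of a set $B$ by $r$ are $B^{+r}$ and $B^{-r}$. A process is *$r$-dependent* if its restrictions to any two sets more than $r$ apart are independent. Inequalities, extrema and quotients of vectors are componentwise.

Let $Z$ be a stationary $m$-variate point process on $\mathbb R^d$, with simple superposition and intensities $\rho\in(0,\infty)^m$. Its correlation functions $g_l$ are its product densities of order $l$ divided by the corresponding products of intensities.

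**Assumption 2.1.** $Z$ is $R$-dependent for some $R<\infty$, and each $g_l$ exists and is bounded.

Give each point of type $a$ an independent mark, uniform on $(0,\rho_a)$. For a *level* $0<s\le\rho$, let $X_s$ be the unmarked pattern of points whose mark is at most the corresponding $s_a$. It is stationary with intensity $s$. Write $N_s$ for its vector of counting measures, and put
$$j_s(dx)=N_s(dx)/s-dx .$$

A *profile* is a continuous function $\lambda$ on $I$ with $0<\lambda<\rho$. We observe, without their marks, the points $x\in D_n$ of type $a$ with mark at most $\lambda_a(x/A)$. The law $P=P_n$ of these data is locally stationary SOIRS in the sense of DYS25. We take $\lambda$ as known, which only strengthens the lower bounds. Theorem 4.1 allows it to be estimated.

Let $L=(\ell_{ab})$ be the matrix of pair correlation functions minus one. Fix $\omega\ne0$, and set
$$f(\omega)=\int L(z)e^{-i\omega^\top z}dz,\qquad \Sigma_s=f(\omega)+\operatorname{diag}(1/s).$$
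Up to a factor $(2\pi)^d$, $\Sigma_s$ is the spectrum of $j_s$. Since $\Sigma_\rho$ is positive semidefinite, $\Sigma_s$ is positive definite for $s<\rho$. The pseudo-spectrum for a continuous taper $h\ge0$ on $I$ is
$$F_h(\omega)=\frac{(2\pi)^{-d}}{\int_I h^2}\int_I h^2\operatorname{diag}(\lambda)\,\Sigma_{\lambda}\operatorname{diag}(\lambda)\,du .$$
Each entry is a known, invertible affine function of the same entry of $f(\omega)$. We may therefore work with $f$.

**Assumption 2.2.** The lag window $w$ is real, continuous, positive definite and supported in $B_1$, with $w(0)=1$. The bandwidth $b=b(n)$ and a sequence $r_n$ satisfy $b\to0$, $br_n\to\infty$ and $r_n/A\to0$.

Put $k(z)=w(bz)e^{-i\omega^\top z}$. For a Hermitian matrix $G$, our estimand is
$$\theta_n=\operatorname{tr}\Big\{G\int k(z)L(z)\,dz\Big\}=\operatorname{tr}\{G\,(K_b*f)(\omega)\},$$
where $K\ge0$ is the inverse Fourier transform of $w$ and $K_b=b^{-d}K(\cdot/b)$. This is the band average targeted by a kernel estimator. When $m=1$, we take $G=1$. Variances are normalized by
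$$\nu_n=|D_n|\,b^d/\|w\|_2^2 .$$

### 2.2 A working example: tapered periodograms

Let $m=1$. Smooth the centred periodogram with taper $h$ by $K_b$, and transform it affinely into an estimator of $f$. Its normalized variance converges to $V_h$ (see Appendix A), where
$$V_h=\frac{\int_I h^4\lambda^4\Sigma_\lambda^2}{(\int_I h^2\lambda^2)^2}\ \ge\ \Big(\int_I\Sigma_\lambda^{-2}\Big)^{-1}.\tag{2.1}$$
By the Cauchy–Schwarz inequality, equality holds exactly when $h\propto1/(1+\lambda f(\omega))$. This formula and this taper are due to FKP. The ordinary and intensity reweighted periodograms correspond to $h=1$ and $h=1/\lambda$.

### 2.3 The local minimax risk

To exclude superefficiency, we require good performance at all weakly dependent laws that the data cannot distinguish from $P$.

**Definition 2.1.** The class $\mathcal M_n^{\rm soirs}(C)$ consists of the laws $P'$ of simple $r_n$-dependent $m$-variate processes on $D_n$ that have intensity $\lambda(\cdot/A)$, have translation invariant pair correlation functions, and satisfy $\chi^2(P'\|P)\le C$. The subclass $\mathcal M_n^{\rm thin}(C)$ consists of those obtained by independently thinning a stationary $r_n$-dependent process on $\mathbb R^d$.

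For either class, define
$$\underline{\mathcal R}=\lim_{C\to\infty}\liminf_{n\to\infty}\ \inf_{\widehat\theta}\ \sup_{P'\in\mathcal M_n(C)}\nu_n\,\mathbb E'\{\widehat\theta-\theta_n(P')\}^2 .$$
The infimum is over all estimators, possibly randomized. Define $\overline{\mathcal R}$ in the same way with $\limsup$.

## 3 The efficiency bounds

### 3.1 The bound under second-order reweighted stationarity

The map $\Gamma\mapsto\int_I\Sigma_\lambda^{-1}\Gamma\Sigma_\lambda^{-1}du$ is positive definite on Hermitian matrices. We can therefore define
$$V_2(\lambda)=\operatorname{tr}(G\Gamma),\qquad\text{where}\quad\int_I\Sigma_{\lambda(u)}^{-1}\,\Gamma\,\Sigma_{\lambda(u)}^{-1}\,du=G.\tag{3.1}$$

**Theorem 3.1.** Suppose that Assumptions 2.1 and 2.2 hold. Then, for every $m$, every profile $\lambda$ and every $\omega\ne0$,
$$\underline{\mathcal R}^{\rm soirs}=\overline{\mathcal R}^{\rm soirs}=V_2(\lambda).$$

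*Proof.* See Appendices B and C.2. ∎

For $m=1$, $V_2$ is the right-hand side of (2.1). For $m>1$, the efficient estimator combines local spectral matrices with the matrix weights $\Sigma_\lambda^{-1}\Gamma\Sigma_\lambda^{-1}$.

### 3.2 The bound under thinning

In the rest of Section 3, let $m=1$.

Consider a stationary random input, which for now is $Z$ with its marks. A *local field* is a complex random measure $\phi$ on $\mathbb R^d$ with three properties:

- it is a translation equivariant function of the input;
- $|\phi|(I)$ has all moments;
- for some $r$, its restriction to any set $B$ is determined by the input in $B^{+r}$.

A *local variable* is a bounded function of the input in a bounded set. We identify it with the field $\phi(x)dx$ formed by its translates. The cross-spectrum
$$\langle\phi,\psi\rangle=\lim_{r\to\infty}\frac1{|B_r|}\operatorname{cov}\Big(\int_{B_r}e^{-i\omega^\top x}\phi(dx),\int_{B_r}e^{-i\omega^\top x}\psi(dx)\Big)$$
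is a semi-inner product on local fields. Let $\mathcal H$ be the associated Hilbert space. Let $\mathcal H_s$ be the closed span of the local fields of $X_s$, and $\Pi_s$ the projection onto it. In particular, $\|j_s\|^2=\Sigma_s$.

Let $\mathcal S_s$ be the real Hilbert space of self-adjoint Hilbert–Schmidt operators on $\mathcal H_s$, extended by zero to $\mathcal H$. Write $S_{[s]}=\Pi_sS\Pi_s$. For a profile or step function $\mu$ with maximum $\sigma$, define
$$V(\mu)=\sup_{S\in\mathcal S_\sigma}\Big\{2\langle Sj_\sigma,j_\sigma\rangle-\int_I\|S_{[\mu(u)]}\|^2du\Big\}.\tag{3.2}$$
The operator $S$ describes a narrow-band perturbation of the stationary process, and $\|S_{[s]}\|^2$ is the information about it that survives thinning to level $s$. Lemma A.1 shows that $V$ is finite and non-increasing. Hence the limits
$$V(\lambda-)=\lim_{c\uparrow1}V(c\lambda),\qquad V(\lambda+)=\lim_{c\downarrow1}V(c\lambda)$$
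exist.

The lower bound needs one more assumption. A *noise* is a finite independent family of stationary marked Poisson processes and Gaussian white noises. Mutual information is denoted by $\operatorname{MI}$.

**Assumption 3.1.** For each $\sigma<\rho$, the process $Y=X_\sigma$ can be represented as a translation equivariant function of a noise $\eta$. For some $R$, each $Y\cap B$ is determined by $\eta$ in $B^{+R}$, and
$$\operatorname{MI}\big(Y\cap B_r\,;\ Y\setminus B_r,\ \eta|_{B_{r+R}^c}\big)=o(r^d),\qquad r\to\infty .$$

Appendix C.5 verifies Assumptions 2.1 and 3.1 for two classes.

- Cox processes whose random intensity has all moments and is a finite-range equivariant function of a noise. These include Neyman–Scott, product-shot-noise and moving-average log-Gaussian models with bounded, compactly supported kernels.
- Finite-range dependent thinnings of a marked Poisson process of finite intensity, such as the Matérn hard-core processes of types I and II.

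**Theorem 3.2.** Let $m=1$, and suppose that Assumptions 2.1 and 2.2 hold.

(i) For every profile and every $\omega\ne0$, $\overline{\mathcal R}^{\rm thin}\le V(\lambda-)$.

(ii) Suppose also that Assumption 3.1 holds. There is a Lebesgue null set of frequencies, depending only on $Z$, outside which $\underline{\mathcal R}^{\rm thin}\ge V(\lambda+)$ for every profile.

(iii) In the setting of (ii), fix $\omega$ outside that null set and a profile $\lambda$. For all but countably many $c\in(0,\rho/\max\lambda)$, the risks at the profile $c\lambda$ satisfy
$$\underline{\mathcal R}^{\rm thin}=\overline{\mathcal R}^{\rm thin}=V(c\lambda).$$

*Proof.* See Appendix B for (i) and Appendix C.4 for (ii). Part (iii) follows because a monotone function has at most countably many discontinuities. ∎

### 3.3 When is a periodogram efficient?

**Theorem 3.3.** Let $m=1$, and suppose that Assumption 2.1 holds.

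(i) If $\lambda$ is constant or $Z$ is Poisson, then $V(\lambda-)=V(\lambda+)=V_2(\lambda)$.

(ii) If $Z$ is not Poisson, then for almost every $\omega$ and every non-constant profile,
$$V(\lambda-)<V_2(\lambda).$$

(iii) For every $\omega\ne0$, the ratio $V_2(\lambda)/V(\lambda-)$ is unbounded over profiles and over Cox processes satisfying Assumptions 2.1 and 3.1.

*Proof.* See Appendix D. ∎

In case (ii), Theorem 3.2(i) and (2.1) give $\overline{\mathcal R}^{\rm thin}<\inf_hV_h$. This conclusion does not need Assumption 3.1.

**Remark 3.1.** The gain comes from comparing regions of different intensity. A sparse region may show the positions of large clusters almost perfectly, although its periodogram is dominated by shot noise. A dense region shows how those clusters contribute to the spectrum. That cluster structure can reduce shot noise is known in cosmology (Seljak et al., 2009). Theorem 3.3 shows that a gain requires neither clusters nor a model for them. Whenever $\ell\not\equiv0$, the improving direction in its proof can be built from counts of close pairs.

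## 4 Efficient estimators

For centred local fields and a cube $B$, define the lag-window statistics
$$T_B(\phi,\psi)=\int_{x\in B}\int k(x-y)\,\phi(dx)\,\overline\psi(dy),\qquad T_B(\phi)=\operatorname{Re}T_B(\phi,\phi).$$
A superscript $r\ge0$ means that pairs with $|x-y|\le r$ are omitted.

Divide $I$ into $J>1$ congruent cubes $I_i$, and let $s_i=(1-1/J)\min_{I_i}\lambda$. In $AI_i$, retain each observed point with probability $s_i/\lambda(x/A)$, as in thinned residual analysis (Schoenberg, 2003). Under $P$, the result has the law of $X_{s_i}\cap AI_i$. Put $E_i=(AI_i)^{-2/b}$, and let $\widehat f_i$ be the matrix with entries $T^0_{E_i}(j_{s_i,a},j_{s_i,a'})/|E_i|$. Our estimators have the form
$$\widehat\theta(a)=\operatorname{Re}\operatorname{tr}(G\widehat f_1)+\sum_\alpha a_\alpha C_\alpha ,\tag{4.1}$$
with real coefficients $a_\alpha$ and the following control variates $C_\alpha$.

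*SOIRS model.* Use $\operatorname{Re}\operatorname{tr}\{G'(\widehat f_i-\widehat f_1)\}$, where $i>1$ and $G'$ ranges over a basis of the Hermitian matrices.

*Thinning model ($m=1$).* Number the cubes so that $\sigma=s_1$ is the largest level. Consider the events that prescribe the counts in finitely many rational boxes. Let $\mathcal D$ be the countable family of complex rational linear combinations of their indicators. Fix $v$ with $\omega^\top v=\pi$. For each $i>1$ and each of the first $N$ members $\psi$ of $\mathcal D$, applied to $X_{s_i}$, put
$$\phi(x)=\tfrac12\{\psi(x)-\psi(x+v)\},\qquad \phi^\sigma=\mathbb E[\phi\mid X_\sigma].$$
The variable $\phi^\sigma$ is an average over thinnings of the pattern, so it does not involve the law of $Z$. If $\phi$ depends on the pattern in $B_r$, use
$$T^{2r}_{E_i}(\phi)/|E_i|-T^{2r}_{E_1}(\phi^\sigma)/|E_1|.\tag{4.2}$$

In both models, Lemma A.2 shows that $\nu_n\operatorname{var}\widehat\theta(a)$ tends to a convex quadratic function $\mathcal V(a)$. Its coefficients are continuous functions of finitely many cross-spectra $\langle\phi,\psi\rangle$. Estimate each of these by $T_{E_i}(\phi,\psi)/|E_i|$ on the relevant cube, obtaining $\widehat{\mathcal V}$. Let $\widehat a$ minimize $\widehat{\mathcal V}(a)+\|a\|_2^2/N$ over $\|a\|_2\le N$, and set $\widehat\theta_{J,N}=\widehat\theta(\widehat a)$.

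**Theorem 4.1.** Suppose that Assumptions 2.1 and 2.2 hold and that $\omega\ne0$. In each model, there are constants $V_{J,N}$ with the following properties.

(i) For every $C$, $\sup_{P'\in\mathcal M_n(C)}\nu_n\mathbb E'\{\widehat\theta_{J,N}-\theta_n(P')\}^2\to V_{J,N}$.

(ii) The limit $\limsup_J\lim_NV_{J,N}$ is at most $V_2(\lambda)$ in the SOIRS model, and at most $V(\lambda-)$ in the univariate thinning model.

(iii) Under $P$, $\nu_n^{1/2}(\widehat\theta_{J,N}-\theta_n)\Rightarrow\mathcal N(0,V_{J,N})$.

(iv) Let $\lambda=\lambda(\cdot;\beta_0)$, where $\lambda(u;\beta)$ is Lipschitz in $\beta\in\mathbb R^p$ uniformly in $u$. Let $\widehat\beta$ be $|D_n|^{1/2}$-consistent and rounded to the grid $|D_n|^{-1/2}\mathbb Z^p$. With the levels $s_i$ held fixed, (iii) remains true when the retention probabilities use $\lambda(\cdot;\widehat\beta)$.

*Proof.* See Appendix B. ∎

## 5 Concluding remarks

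For the processes considered here, suitably weighted second-order statistics are efficient if only second-order reweighted stationarity is assumed. For one type, assuming that the whole pattern is a thinned stationary process gives strictly more information, except in the homogeneous and Poisson cases. This gain relies on the stronger model, since the variates (4.2) need not be centred under SOIRS alone.

Finite dependence is used in an essential way, so our results do not cover Gaussian cluster kernels or general Gibbs processes. We do not know whether the exceptional sets in Theorem 3.2 are needed. We have not determined the thinning bound for several types, nor studied finite-sample performance.

## Appendix A. Properties of local fields

Write $\phi\otimes\psi$ for the operator $\langle\cdot,\psi\rangle\phi$. Then $\langle\phi\otimes\phi,\psi\otimes\psi\rangle=|\langle\phi,\psi\rangle|^2$.

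We use three elementary facts.

1. In $\mathcal H$, the translate $\phi(\cdot+v)$ equals $e^{i\omega^\top v}\phi$. Hence convolution with a compactly supported finite measure $q$ acts as multiplication by $\widehat q=\int e^{-i\omega^\top z}q(dz)$.
2. A local field $\phi$ has the same class as the field of translates of $\int_Ie^{-i\omega^\top y}\phi(dy)$.
3. By finite dependence, $\|\phi\|^2\le C_r\mathbb E|\phi|^2$ for variables determined in $B_r$.

By the last two facts, $\mathcal D$ applied to $X_s$ is dense in $\mathcal H_s$, for every $s$ and $\omega$.

**Lemma A.1.** Let $m=1$ and $s\le t\le\sigma$.

(i) $\Pi_tj_s=j_t$ and $\Pi_s\Pi_t\Pi_\sigma=\Pi_s\Pi_\sigma$.

(ii) If $\mu\le\mu'$, then $V(\mu)\ge V(\mu')$.

(iii) Let $\sigma=\max\mu$. If $Q(u)\in\mathcal S_{\mu(u)}$ and $\int_IQ(u)_{[\sigma]}du=j_\sigma\otimes j_\sigma$, then $V(\mu)\le\int_I\|Q\|^2$. In particular, $V\le V_2$.

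*Proof.* For a local field $\phi$ of $X_s$, the field $\mathbb E[\phi\mid X_t]$ is local. The difference of the two is uncorrelated with every function of $X_t$. Thus $\Pi_t\phi=\mathbb E[\phi\mid X_t]$, which gives $\Pi_tj_s=j_t$. Given $X_t$, the patterns $X_s$ and $X_\sigma$ are independent. Therefore $\Pi_\sigma\Pi_t\Pi_s=\Pi_\sigma\Pi_s$, and taking adjoints proves (i).

For $S\in\mathcal S_\sigma$, it follows that
$$(S_{[t]})_{[s]}=S_{[s]},\qquad\|S_{[s]}\|\le\|S_{[t]}\|,\qquad\langle S_{[t]}j_t,j_t\rangle=\langle Sj_\sigma,j_\sigma\rangle.\tag{A.1}$$
For (ii), replace a competitor $S$ in $V(\mu')$ by $S_{[\max\mu]}$. For (iii), note that
$$2\langle Sj_\sigma,j_\sigma\rangle=2\int_I\langle S_{[\mu]},Q\rangle\le\int_I\|S_{[\mu]}\|^2+\int_I\|Q\|^2 .$$
The choice $Q=V_2(\mu)\Sigma_\mu^{-2}\,j_\mu\otimes j_\mu$ gives $V\le V_2$. ∎

**Lemma A.2.** Let $\phi,\psi$ be centred local fields of a finitely dependent input. Let $B=B(n)$ be cubes with $|B|b^d\to\infty$.

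(i) Joint cumulants of order $p\ge2$ of the statistics $T_B$ or $T_B^r$ are $O(|B|b^{-d(p-1)})$. Hence their centred $L^p$ norms are $O\{(|B|b^{-d})^{1/2}\}$.

(ii) $\mathbb ET_B(\phi,\psi)/|B|\to\langle\phi,\psi\rangle$, and
$$\operatorname{cov}\{T_B(\phi),T_B(\psi)\}=|B|b^{-d}\|w\|_2^2\{|\langle\phi,\psi\rangle|^2+o(1)\}.$$

(iii) Each of the following changes $T_B$ by a term of variance $o(|B|b^{-d})$: omitting pairs within a fixed distance, restricting $y$ to $B$, or changing $B$ by a shell of width $O(1/b)$.

*Proof.* Each joint cumulant measure of local fields is supported on tuples of bounded diameter, and has bounded variation per unit volume. A joint cumulant of products is the sum, over indecomposable partitions of the factors, of the products of the block cumulants (Brillinger, 1981, Theorem 2.3.2).

The fields are centred, so a contributing partition of the $2p$ factors has at most $p$ blocks. The kernels $k$ link these blocks into a connected graph. Integrating over one block gives $O(|B|)$, and each further block gives $O(b^{-d})$. This proves (i).

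The same argument gives variance $O(|B|)$ for the pairs within a fixed distance. For any set of pairs with $x$ in a shell $B'$, it gives $O(|B'|b^{-d})$. This proves (iii).

For (ii), let $c$ be the reduced cross-covariance measure of $\phi$ and $\psi$. The mean per unit volume is $\int k\,dc\to\widehat c=\langle\phi,\psi\rangle$. In the covariance of $T_B(\phi,\phi)$ and $T_B(\psi,\psi)$, the fourth cumulant contributes $O(|B|)$. Up to $o(|B|b^{-d})$, one pairing contributes
$$|B|\iiint k(z+u-v)\overline{k(z)}\,c(du)\,\overline c(dv)\,dz=|B|b^{-d}\|w\|_2^2\{|\widehat c|^2+o(1)\}.$$
The other pairing contains $\int w(bz)^2e^{\pm2i\omega^\top z}dz$. This is $o(b^{-d})$ by the Riemann–Lebesgue lemma, since $\omega\ne0$. In the covariance without complex conjugation, the two pairings exchange roles. Taking real parts proves (ii). ∎

To obtain (2.1), apply the same computation to $(h\lambda)(x/A)j(dx)$. Here $j(dx)=N(dx)/\lambda(x/A)-dx$, where $N$ counts the observed points. Since $bA\to\infty$, uniform continuity allows $h$ and $\lambda$ to be frozen on each contributing tuple. The factor $|\widehat c|^2$ then becomes $\int_Ih^4\lambda^4\Sigma_\lambda^2$. Division by $(\int_Ih^2\lambda^2)^2$ gives $V_h$.

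## Appendix B. Proof of the upper bounds

We prove Theorem 4.1, which contains the upper bounds in Theorems 3.1 and 3.2.

**Step 1: exact unbiasedness.** Independent thinning preserves pair correlation functions. Thus $\mathbb E'\widehat f_i=\int kL'$ under every $P'$ in the SOIRS class, where $L'$ is the matrix $L$ of $P'$.

Under a law in the thinning class, the retained points in $AI_i$ have the law of a stationary process thinned to level $s_i$, with the same process for all $i$. For $|x-y|>2r$, the variables $\phi(x)$ and $\phi(y)$ involve disjoint sets of points. They are therefore conditionally independent given the pattern at level $\sigma$. Hence both terms of (4.2) have the same mean.

In each model, then, $\mathbb E'\widehat\theta(a)=\theta_n(P')$ for fixed $a$.

**Step 2: the variance under $P$.** For large $n$, the statistics from different cubes are independent, and Lemma A.2 gives their variances. Let $s$ be the step function with values $s_i$.

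In the SOIRS model, (4.1) includes $J^{-1}\sum_i\operatorname{Re}\operatorname{tr}(G_i\widehat f_i)$ whenever the $G_i$ are Hermitian with average $G$. Diagonalizing $G_i$ gives the limiting variance
$$J^{-1}\sum_i\operatorname{tr}(G_i\Sigma_{s_i}G_i\Sigma_{s_i}).$$
Take $G_i=\Sigma_{s_i}^{-1}\Gamma\Sigma_{s_i}^{-1}$, where $\Gamma$ solves (3.1) for $s$. The variance is then $V_2(s)$, which tends to $V_2(\lambda)$ as $J\to\infty$.

In the thinning model, each differenced variable $\phi$ is centred and equals $\psi$ in $\mathcal H$. Let $Q_i=\sum_\alpha a_\alpha\,\phi_\alpha\otimes\phi_\alpha$, summing over the variates of cube $i$. Then
$$\mathcal V(a)=J\Big\|j_\sigma\otimes j_\sigma-\sum_{i>1}(Q_i)_{[\sigma]}\Big\|^2+J\sum_{i>1}\|Q_i\|^2 .$$
As $N\to\infty$, the available $Q_i$ become dense in $\mathcal S_{s_i}$. Consider the self-adjoint operator $\mathcal IS=J^{-1}\sum_i(S_{[s_i]})_{[\sigma]}$ on $\mathcal S_\sigma$. It is at least $J^{-1}$ times the identity, because $s_1=\sigma$. Put $S=\mathcal I^{-1}(j_\sigma\otimes j_\sigma)$ and $Q_i=S_{[s_i]}/J$. The displayed expression becomes $\langle S,\mathcal IS\rangle=V(s)$. For each $c<1$, we have $s\ge c\lambda$ for large $J$. Thus $\limsup_JV(s)\le V(\lambda-)$.

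**Step 3: uniformity over $P'$.** Fix $a$. Tile each $E_i$ by cubes with sides between $r_n$ and $2r_n$, and let $H\to\infty$ be the total number of tiles. Splitting the integrals over $x$ gives
$$\nu_n^{1/2}\{\widehat\theta(a)-\theta_n(P)\}=\sum_{l=1}^H\xi_l,\qquad\mathbb E\xi_l=0,\qquad\|\xi_l\|_{L^4(P)}=O(H^{-1/2}),$$
by Lemma A.2(i). Under both $P$ and $P'$, the variables $\xi_l$ and $\xi_{l'}$ are independent unless their tiles are within $3r_n$.

Let $\chi_l^2$ be the divergence of $P'$ from $P$ on the $6r_n$-neighbourhood of tile $l$. These neighbourhoods fall into boundedly many classes whose members are more than $r_n$ apart. Within a class, independence and data processing give $\prod_l(1+\chi_l^2)\le1+C$. Therefore $\sum_l\chi_l^2=O(1)$.

For neighbouring tiles, the Cauchy–Schwarz inequality gives
$$|\operatorname{cov}'(\xi_l,\xi_{l'})-\operatorname{cov}(\xi_l,\xi_{l'})|=O\{(\chi_l+\chi_l^2)/H\}.$$
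The sum of these errors is $O(H^{-1/2})$. By Step 1, the normalized risk of $\widehat\theta(a)$ tends to $\mathcal V(a)$ uniformly over $\mathcal M_n(C)$.

**Step 4: estimated coefficients.** Lemma A.2 shows that $\widehat{\mathcal V}\to\mathcal V$ in probability, uniformly on bounded sets. Hence $\widehat a$ converges in probability to the unique minimizer $a_N$ of the limiting penalized problem. Put $V_{J,N}=\mathcal V(a_N)$.

The coefficients $\widehat a$ are bounded, and each $\nu_n^{1/2}C_\alpha$ is bounded in $L^8(P)$. Thus $\nu_n^{1/2}\{\widehat\theta(\widehat a)-\widehat\theta(a_N)\}\to0$ in $L^4(P)$. By the Cauchy–Schwarz inequality, it tends to zero in $L^2(P')$ uniformly over the class. This proves (i).

As $N\to\infty$, $V_{J,N}$ tends to the infimum of $\mathcal V$ over finitely supported coefficient vectors. Step 2 then gives (ii). Normalized cumulants of order $p\ge3$ are $O(\nu_n^{1-p/2})$, which gives (iii).

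**Step 5: estimated intensity.** Put $\delta=|D_n|^{-1/2}$. With probability arbitrarily close to one, $\widehat\beta$ lies in a deterministic set of boundedly many grid points within $O(\delta)$ of $\beta_0$. It therefore suffices to treat a deterministic sequence $\beta_n=\beta_0+O(\delta)$.

Couple the two thinnings so that, given $Z$, each point changes status with probability $O(\delta)$. A field $\phi$ becomes $\phi+\mu+\xi$, where $\mu$ is deterministic with density $O(\delta)$ and $\xi$ is centred and of finite range. Every joint cumulant measure involving $\xi$ has variation $O(\delta)$ per unit volume.

Expand the change in any $T_{E_i}/|E_i|$, and argue as in Lemma A.2(i). Terms without $\mu$ have mean $O(\delta)$ and variance $O(\delta/\nu_n)$. Terms with $\mu$ have $L^2$ norm $O(\delta^2b^{-d})=O(1/\nu_n)$. All are $o_p(\nu_n^{-1/2})$, which proves (iv). ∎

## Appendix C. Proof of the lower bounds

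### C.1 Perturbations on random cells

There are stationary, finitely dependent families of non-overlapping unit cubes whose intensity $\kappa$ is arbitrarily close to one. To construct one, centre cubes of integer side $H$ at the points of a Poisson process of intensity $a/H^d$, and give them independent uniform priorities. Divide each into unit cubes, and keep those that meet no large cube of higher priority. The origin is covered if it lies in a large cube and no boundary of a large cube is within distance one of it. Thus $1-\kappa\le e^{-a}+O(a/H)$.

Scale such a family by $M=b^{-1}(br_n)^{1/4}$, and call its members *cells*. For a cell $U$, let $U^\circ=U^{-2/b}$ be its *core*, and let $U^\bullet=U^{-4/b}$. Put
$$\varepsilon=(M/A)^{d/2},\qquad\gamma=(b/M)^{d/2}/\|w\|_2 .$$
Then $bM\to\infty$, $M=o(r_n)$ and $\varepsilon(bM)^{d/2}\to0$.

We will choose levels $t_i>\max_{I_i}\lambda$. Assign to each cell meeting $D_n$ an index $i$ such that it meets $AI_i$. For large $n$, the data in that cell are an independent thinning of $X_{t_i}$. The expected number of cells with index $i$ is $\{\kappa+o(1)\}/(J\varepsilon^2)$.

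Draw the cells independently of the input. Given the cells, multiply the law of the input by
$$\prod_U(1+\varepsilon S_U^0+\tau\varepsilon S_U),\qquad|\tau|\le\tau_0 .\tag{C.1}$$
Here $S_U^0$ and $S_U$ will be centred bounded functions of the input in $U^\circ$, with variances $O(1)$. Every factor will be at least $1-o(1)$. Let $P_\tau$ be the resulting law of the data.

The cores are independent, and only the $O(\varepsilon^{-2})$ cells meeting $D_n$ affect the data. Therefore
$$1+\chi^2(P_\tau\|P)\le\{1+O(\varepsilon^2)\}^{O(\varepsilon^{-2})}=O(1).$$
Now take two sets separated by a sufficiently large constant times $M$. Given the cells, the patterns in the two sets are independent, and the law of each depends only on nearby cells. These two families of cells are also independent. Hence the perturbed process is $O(M)$-dependent, and so $r_n$-dependent.

We use the van Trees inequality in the following form (Gill and Levit, 1995, with a squared cosine prior). If a smooth dominated family has Fisher information at most $\mathcal J$ on $[-\tau_0,\tau_0]$, then every estimator of $\tau$ has maximal mean squared error at least $(\mathcal J+\pi^2/\tau_0^2)^{-1}$.

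Suppose that the $P_\tau$ lie in the model, and that for every $\kappa$ and $\tau_0$:

- $\theta_n(P_\tau)$ is affine in $\tau$, with slope $\kappa\nu_n^{-1/2}\{\alpha+o(1)\}$;
- the data can be simulated, without knowing $\tau$, from an experiment with Fisher information at most $\kappa\beta+o(1)$.

Then $\underline{\mathcal R}\ge\kappa^2\alpha^2/(\kappa\beta+\pi^2/\tau_0^2)$. Use $x^2/y\ge2x-y$, and let $\tau_0\to\infty$ and $\kappa\to1$. This gives
$$\underline{\mathcal R}\ge2\alpha-\beta.\tag{C.2}$$

### C.2 The lower bound in Theorem 3.1

The input is $Z$ with its marks. Choose $\max_{I_i}\lambda<t_i<\rho$.

**Step 1: variables with the same effect at every level.** Choose a column vector $\phi_i$ of centred local variables of $X_{t_i}$ that is close to $j_{t_i}$ in $\mathcal H^m$. Define the matrix function $q_i$ by
$$\mathbb E[\phi_i(x)\,j_{t_i}(dy)^\top]=q_i(x-y)\,dy .$$
It is bounded and compactly supported. The matrix $\widehat q_i$ is close to $\Sigma_{t_i}$, and hence invertible.

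Take determinants and adjugates in the commutative convolution algebra of compactly supported finite measures. Let $\Delta_i=\det q_i$, and put
$$\psi_i=\frac{\big(\ast_{l\ne i}\Delta_l\big)*\operatorname{adj}(q_i)*\phi_i}{\prod_l\widehat\Delta_l},\qquad q=\frac{\Delta_1*\cdots*\Delta_J}{\prod_l\widehat\Delta_l}.$$
The entries of $\psi_i$ are again centred local variables of $X_{t_i}$, and
$$\mathbb E[\psi_i(x)\,j_{t_i}(dy)^\top]=q(x-y)\,\mathrm{Id}\,dy,\qquad\widehat q=1.\tag{C.3}$$
The function $q$ does not depend on $i$. In $\mathcal H^m$ we have $\psi_i=\widehat q_i^{\,-1}\phi_i$. Thus the Gram matrix $\Omega_i$ of $\psi_i$ can be made arbitrarily close to $\Sigma_{t_i}^{-1}$.

**Step 2: the perturbation.** Choose $r_0$ such that a joint cumulant of these variables and the counts vanishes whenever the locations split into two groups more than $r_0$ apart. For a cell of index $i$ and a Hermitian matrix $\Gamma$, put
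$$S_U(\Gamma)=\gamma\iint_{x,y\in U^\bullet,\ |x-y|>3r_0}k(x-y)\,\psi_i(y)^*\Gamma\psi_i(x)\,dx\,dy .$$
This variable is real, bounded and centred. By Lemma A.2, its variance tends to $\operatorname{tr}(\Gamma\Omega_i\Gamma\Omega_i)$.

Suppose that $\Gamma$ is positive semidefinite. The integral over all pairs in $U^\bullet$ is then non-negative, because $k$ is positive definite. The omitted pairs contribute $O(\gamma M^d)=O\{(bM)^{d/2}\}$. Hence $\varepsilon S_U(\Gamma)\ge-o(1)$.

Now let $\Gamma$ solve (3.1). The matrices $\Gamma_\tau=\tau_0\|\Gamma\|_{\rm op}\mathrm{Id}+\tau\Gamma$ are positive semidefinite. In (C.1), use the factors $1+\varepsilon S_U(\Gamma_\tau)$ for the cells meeting $D_n$.

**Step 3: $P_\tau$ is exactly SOIRS.** Let $j(dx)=N(dx)/\lambda(x/A)-dx$. Given the cells, compute the first two moments of $j$ by expanding the product (C.1), and then expanding moments in cumulants.

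In each term, the $\psi$ factors are centred and more than $3r_0$ apart. At most two counts are available to connect them. A non-zero cumulant therefore contains at most one $\psi$, and if it contains one, it also contains a count. So the first moment is unchanged. The only new terms in the second moment come from a single cell, with each of its two $\psi$ factors paired with one count. Those counts lie inside the cell, where (C.3) also holds with $j$ in place of $j_{t_i}$.

Averaging over the stationary cells by Campbell's formula shows that the pair correlations are translation invariant, with
$$L_\tau(z)=L(z)+\kappa\varepsilon\gamma\{\Gamma_\tau\,p(-z)+\Gamma_\tau^\top p(z)\}.$$
Here
$$p(z)=\iint\widetilde k(z+u-v)\,q(u)\overline{q(v)}\,du\,dv,\qquad\widetilde k(z)=k(z)\mathbf 1_{\{|z|>3r_0\}}\frac{|U^\bullet\cap(U^\bullet+z)|}{M^d}.$$
Thus $P_\tau\in\mathcal M_n^{\rm soirs}(C)$ for some $C$.

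**Step 4: slope and information.** Since $\widehat q=1$ and $bM\to\infty$, we have $\|p-k\|_2=o(b^{-d/2})$. Hence
$$\int k(z)p(-z)\,dz=b^{-d}\{\|w\|_2^2+o(1)\},\qquad\int k(z)p(z)\,dz=o(b^{-d}).$$
Since $\varepsilon\gamma b^{-d}\|w\|_2^2=\nu_n^{-1/2}$, the slope condition holds with $\alpha=\operatorname{tr}(G\Gamma)$.

Reveal the cells and the whole input. The Fisher information is at most
$$\{1+o(1)\}\,\varepsilon^2\,\mathbb E\sum_US_U(\Gamma)^2 ,$$
so we may take $\beta=J^{-1}\sum_i\operatorname{tr}(\Gamma\Omega_i\Gamma\Omega_i)$. Refine the partition, the levels and the approximations $\phi_i$. By (3.1), $\beta$ tends to $\operatorname{tr}(G\Gamma)$. Now (C.2) completes the proof. ∎

### C.3 Conditional expectations given a thinned pattern

Fix $\sigma<\rho$, and represent $Y=X_\sigma$ as in Assumption 3.1. The input is now $\eta$, together with independent marks on $Y$ that are uniform on $(0,\sigma)$. The spaces $\mathcal H_t$, $t\le\sigma$, embed isometrically in the Hilbert space of this input. Let $\mathcal F_t^r$ be the sigma-field generated by $X_t$ and $\eta|_{B_r^c}$.

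The next lemma says that remote noise carries no further information at most levels. The device of revealing slightly more data is borrowed from estimation on amenable graphs (cf. El Alaoui and Montanari, 2021).

**Lemma C.1.** For all but countably many $t\in(0,\sigma)$, every local variable $\phi$ of $Y$ satisfies
$$\mathbb E[\phi\mid\mathcal F_t^r]\to\mathbb E[\phi\mid X_t]\quad\text{in }L^2,\qquad r\to\infty .$$

We call these levels *good*.

*Proof.* The function $e(t)=\|\mathbb E[\phi\mid X_t]\|_{L^2}$ is non-decreasing. It suffices to show that
$$\lim_{r\to\infty}\|\mathbb E[\phi\mid\mathcal F_t^r]\|_{L^2}\le e(t'),\qquad t<t'<\sigma.\tag{C.4}$$
Indeed, Pythagoras' theorem then gives the convergence at every continuity point of $e$. Apply this to each $\phi\in\mathcal D$, and extend by $L^2$ density.

Let $\phi$ depend on $Y\cap B$, where $B$ is a cube, and fix $\delta>0$. We first find a bounded function $\widetilde\phi$ of $(X_t\cap B,X_{t'}\cap B)$ such that
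$$\|\phi-\mathbb E[\widetilde\phi\mid Y,X_t]\|_{L^2}<\delta.\tag{C.5}$$
Suppose that a square integrable function $W$ of $(Y\cap B,X_t\cap B)$ is orthogonal to all such conditional expectations. Take
$$\widetilde\phi=a(X_t\cap B)\prod_{x\in(X_{t'}\setminus X_t)\cap B}\{1-zv(x)\},$$
where $a$ is bounded and $0\le z,v\le1$. Then the function
$$y\mapsto\mathbb E\Big[\overline W\,a\prod_{x\in(Y\setminus X_t)\cap B}\{1-yv(x)\}\Big]$$
vanishes for $0<y<(t'-t)/(\sigma-t)$. It is analytic on the disc $|y-1|<1$, where each factor has modulus at most one. Hence it vanishes at $y=1$. The functions $a\prod(1-v)$ form a multiplicative class generating the sigma-field of $(Y\cap B,X_t\cap B)$. So $W=0$, which proves (C.5).

Tile a large cube $B_H$ by translates $B^1,\dots,B^N$ of $B$. Put $\xi_i=X_{t'}\cap B^i$, and let $\mathcal G_i$ be generated by $X_t\cap B_H$ and $\xi_1,\dots,\xi_{i-1}$. Let $\mathcal O$ be generated by the marked pattern $Y\setminus B_H$ and by $\eta|_{B_{H+R}^c}$. The chain rule, data processing and Assumption 3.1 give
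$$\sum_{i=1}^N\operatorname{MI}(\xi_i;\mathcal O\mid\mathcal G_i)=o(N).$$
Choose $i$ for which the summand is $o(1)$. Let $\phi_i$ and $\widetilde\phi_i$ be the translates of $\phi$ and $\widetilde\phi$ to $B^i$. By Pinsker's inequality,
$$\|\mathbb E[\widetilde\phi_i\mid\mathcal G_i\vee\mathcal O]-\mathbb E[\widetilde\phi_i\mid\mathcal G_i]\|_{L^2}=o(1).$$
Given $(Y,X_t)$, the pattern $\xi_i$ is independent of $\mathcal G_i\vee\mathcal O$. By (C.5), we may therefore replace $\widetilde\phi_i$ by $\phi_i$ in both terms, at a total cost of $2\delta$.

The sigma-field $\mathcal G_i\vee\mathcal O$ contains the translate of $\mathcal F_t^{2H+R}$ centred at $B^i$. Also, $\mathcal G_i$ is determined by $(X_t,X_{t'})$, and $\mathbb E[\phi_i\mid X_t,X_{t'}]=\mathbb E[\phi_i\mid X_{t'}]$. By stationarity, the left side of (C.4) is at most $e(t')+2\delta$. Let $\delta\to0$. ∎

Call a local variable $\zeta$ of $(\eta,X_t)$ *hidden* if $\mathbb E[\zeta\mid\mathcal F_t^r]=0$ for some $r$. This is a form of conditional centring (cf. Comets and Janžura, 1998). Hidden variables are orthogonal to $\mathcal H_t$. We next turn $L^2$ approximation into approximation at almost every frequency, as Peligrad and Wu (2010) do for time series.

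**Lemma C.2.** Let $t$ be good. For almost every $\omega$, the following holds. For every $\phi\in\mathcal D$, applied to $Y$ and centred, and every $\delta>0$, there are a centred local variable $\psi$ of $X_t$ and a hidden variable $\zeta$ such that
$$\|\phi-\psi-\zeta\|<\delta,\qquad\|\Pi_t\phi-\psi\|<\delta .$$

*Proof.* Take $r$ so large that $\phi$ depends on $Y\cap B_r$. Given $\eta$ on $B_{r+2R}\setminus B_r$, the pair $(\phi,X_t\cap B_{r+R})$ is independent of $(\eta|_{B_{r+2R}^c},X_t\setminus B_{r+R})$. Hence $\mathbb E[\phi\mid\mathcal F_t^r]$ is a local variable. Put
$$\zeta_r=\phi-\mathbb E[\phi\mid\mathcal F_t^r],\qquad\psi_r=\mathbb E[\phi\mid X_t\cap B_r].$$
Then $\zeta_r$ is hidden, and $e_r=\phi-\psi_r-\zeta_r\to0$ in $L^2$ by Lemma C.1.

As a function of $\omega$, $\|e_r\|^2$ is the Fourier transform of the covariance function of $e_r$. Its integral is therefore $(2\pi)^d\mathbb E|e_r|^2\to0$. By Fatou's lemma, $\liminf_r\|e_r\|=0$ for almost every $\omega$. Since $\mathcal D$ is countable, the first inequality follows. Applying $\Pi_t$ gives the second. ∎

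### C.4 The lower bound in Theorem 3.2

For each rational $\sigma<\rho$, select a countable dense set of good levels. Exclude $\omega=0$ and all the corresponding null sets of Lemma C.2. Fix a rational $\sigma\in(\max\lambda,\rho)$, and selected good levels $t_i\in(\max_{I_i}\lambda,\sigma)$. Let
$$S=\sum_la_l\,\phi_l\otimes\phi_l$$
be a finite sum, with real $a_l$ and with $\phi_l\in\mathcal D$ applied to $Y$ and centred.

**Step 1: a stationary perturbation.** For each cell, put
$$\widetilde S_U=\gamma\sum_la_l\{T_{U^\bullet}(\phi_l)-\mathbb ET_{U^\bullet}(\phi_l)\},\qquad W_U=M^{-d/2}j_\sigma(U^\bullet).$$
For large $n$, both are functions of $\eta|_{U^\circ}$, and both have bounded fourth moments. Let square brackets denote truncation at $\pm\varepsilon^{-1/2}$ followed by centring. This changes each variable by $o(1)$ in $L^2$.

The covariance of $\widetilde S_U$ with $M^{-d/2}j_\sigma(U)$ involves only a third cumulant, and is $O(b^{d/2})$. The covariance of $W_U$ with the same variable tends to $f(0)+1/\sigma\ge1/\sigma-1/\rho>0$. Hence there are constants $c_n\to0$ such that
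$$S_U=[\widetilde S_U]-c_n[W_U]\quad\text{satisfies}\quad\mathbb E[S_U\,j_\sigma(U)]=0 .$$

Given the cells, assign density $1+\tau\varepsilon S_U$ to $\eta$ on each core in $\mathbb R^d$, independently over cores. Compute $Y$ from $\eta$ as before. The resulting process is stationary and $O(M)$-dependent, and it has bounded local densities with respect to the original one. Its intensity is still $\sigma$, by the last display. Thinning it with probability $\lambda(x/A)/\sigma$ therefore gives $P_\tau\in\mathcal M_n^{\rm thin}(C)$ for some $C$.

**Step 2: the slope.** The estimand is the mean per unit volume of $T_B^0(j_\sigma)$. A pair $(x,y)$ with $|x-y|\le1/b$ and $x\in U$ is affected only by the core of $U$. A pair with $x$ outside all cells is unaffected. By Campbell's formula, $\theta_n(P_\tau)$ is affine, with slope
$$\kappa\varepsilon M^{-d}\,\mathbb E[S_UT_U^0(j_\sigma)]=\kappa\nu_n^{-1/2}\{\langle Sj_\sigma,j_\sigma\rangle+o(1)\}.$$
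The last equality follows from Lemma A.2.

**Step 3: the information.** Reveal the cells. For each cell meeting $D_n$, with $t=t_i$ its level, reveal also
$$O_U=\big(\eta|_{U\setminus U^\circ},\ X_t\cap(U^\circ)^{+R}\big).$$
Given the cells, the $O_U$ are independent, with densities $1+\tau\varepsilon\,\mathbb E[S_U\mid O_U]$.

Away from the sets $(U^\circ)^{+R}$, the process $Y$ is determined by the noise outside the cores. The noise outside the cells is independent of the $O_U$, and its law does not involve $\tau$. So the data can be simulated from the revealed variables. The Fisher information of these variables is at most
$$\{1+o(1)\}\,\varepsilon^2\,\mathbb E\sum_U\operatorname{var}\mathbb E[S_U\mid\mathcal O_U],$$
where $\mathcal O_U$ is the larger sigma-field generated by $X_t$ and by $\eta$ outside $U^\circ$.

We claim that
$$\operatorname{var}\mathbb E[S_U\mid\mathcal O_U]\to\|S_{[t]}\|^2.\tag{C.6}$$
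We may replace $S_U$ by $\widetilde S_U$. Next, replace each $\phi_l$ by the sum $\psi_l+\zeta_l$ from Lemma C.2. By Lemma A.2, this changes $\widetilde S_U$ by $O(\delta)+o(1)$ in $L^2$.

Choose $r$ so large that each $\zeta_l$ is determined in $B_r$ and is centred given $\mathcal F_t^r$. For large $n$, every location $x$ occurring in $T_{U^\bullet}$ has $x+B_r\subset U^\circ$. Thus the translate of $\mathcal F_t^r$ to $x$ contains $\mathcal O_U$. It also determines every $\psi_l(y)$, and every $\zeta_l(y)$ with $|x-y|>2r$.

Given $\mathcal O_U$, it follows that all products of $\psi_l$ with $\zeta_l$ have mean zero. So do the products $\zeta_l(x)\overline{\zeta_l(y)}$ with $|x-y|>2r$. The remaining products of two hidden variables contribute variance $o(1)$, by Lemma A.2(iii). What is left is $\gamma\sum_la_lT_{U^\bullet}(\psi_l)$, which is $\mathcal O_U$-measurable. Its variance tends to
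$$\Big\|\sum_la_l\,\psi_l\otimes\psi_l\Big\|^2=\|S_{[t]}\|^2+O(\delta).$$
Letting $\delta\to0$ proves (C.6).

**Step 4: conclusion.** By (C.2),
$$\underline{\mathcal R}^{\rm thin}\ge2\langle Sj_\sigma,j_\sigma\rangle-J^{-1}\sum_i\|S_{[t_i]}\|^2 .$$
This extends to all $S\in\mathcal S_\sigma$ by density.

Let $c>1$ with $c\lambda<\rho$. Choose $\sigma<c\max\lambda$, and choose the partition and the levels so that $t_i\le c\lambda$ on $I_i$. Apply the last inequality to $S'_{[\sigma]}$, where $S'\in\mathcal S_{c\max\lambda}$ is arbitrary. By (A.1), we obtain $\underline{\mathcal R}^{\rm thin}\ge V(c\lambda)$. Finally, let $c\downarrow1$. ∎

### C.5 Verification of the assumptions

Both classes in Section 3.2 are finitely dependent and closed under independent thinning. Their product densities are bounded, by Hölder's inequality in the Cox case and by those of the Poisson process in the other case. It remains to bound the mutual information for a cube $B=B_r$.

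*Cox processes.* Let the random intensity $\Lambda$ of $Y$ be a function of range $R$ of a noise $\eta_0$. Obtain $Y$ from the points below the graph of $\Lambda$ of an independent unit Poisson process $\eta_1$ on $\mathbb R^d\times(0,\infty)$. Let $E$ consist of $\eta_0$ outside $B^{-R}$ and $\eta_1$ outside $B$. It determines the exterior variables in Assumption 3.1, and it is independent of $Y\cap B^{-2R}$. With $B'=B\setminus B^{-2R}$,
$$\operatorname{MI}(Y\cap B;E)\le\operatorname{MI}(Y\cap B';E,Y\cap B^{-2R})\le\operatorname{MI}(Y\cap B';\eta_0).$$
The last term is at most the expected Kullback–Leibler divergence of the conditional law of $Y\cap B'$ from the Poisson law of intensity $\sigma$. This equals $|B'|\,\mathbb E[\Lambda(0)\log\{\Lambda(0)/\sigma\}]=O(r^{d-1})$.

*Dependent thinnings.* The interior pattern is determined by $\eta|_B$ and the retention indicators of the Poisson points in $B\setminus B^{-R}$. The exterior variables are determined by $\eta|_{B^c}$ and the indicators in $B^{+R}\setminus B$. The two restrictions of $\eta$ are independent. By the chain rule, the mutual information is at most $\log2$ times the expected number of these indicators, which is $O(r^{d-1})$. ∎

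## Appendix D. Proof of Theorem 3.3

**Proof of (i).** For constant $\lambda$, (3.2) gives $V(\lambda)=\|j_\lambda\|^4=V_2(\lambda)$.

For Poisson $Z$, we have $\Pi_sj_\sigma=(s/\sigma)j_s$, $\|j_s\|^2=1/s$ and $V_2=1/\int_I\lambda^2$. The choice $S=V_2\sigma^2\,j_\sigma\otimes j_\sigma$ in (3.2) gives $V\ge V_2$. Lemma A.1(iii) gives the reverse inequality.

In both cases, the equality holds for each $c\lambda$, and $V_2(c\lambda)$ is continuous in $c$.

**Proof of (ii).** For $y=(y_1,\dots,y_l)$, put
$$\Delta_l(x,y)=g_{l+1}(x,y)-g_l(y)\Big\{1+\sum_{i=1}^l\ell(x-y_i)\Big\}.$$

*Step 1: if every $\Delta_l$ vanishes almost everywhere, then $Z$ is Poisson.* The identity $\Delta_2=0$ and the symmetry of $g_3$ in its first two arguments give
$$\ell(x-y)\{\ell(y-z)-\ell(x-z)\}=0\quad\text{for almost every }(x,y,z).$$
If $\ell$ were not zero almost everywhere, it would therefore have a non-zero period. This is impossible, since it has compact support. Thus $\ell=0$. The remaining identities give $g_l=1$ for all $l$. These moments determine the Poisson law.

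*Step 2: a field whose cross-spectrum with the counts does not depend on the level.* Since $Z$ is not Poisson, there are $l$ and a bounded, compactly supported $v$ such that $x\mapsto\int v(y)\Delta_l(x,y)\,dy$ is not zero almost everywhere. This function is bounded and compactly supported. Its Fourier transform
$$\alpha(\omega)=\iint e^{i\omega^\top x}v(y)\Delta_l(x,y)\,dy\,dx$$
is therefore real analytic, and vanishes only on a null set. Fix $\omega$ with $\alpha=\alpha(\omega)\ne0$.

Let $\Phi_s$ be the field of translates of $s^{-l}\sum v(y_1,\dots,y_l)$, summed over distinct points of $X_s$. Then $\Pi_t\Phi_s=\Phi_t$ for $t\ge s$. Campbell's formula gives
$$\langle\Phi_s,j_s\rangle=\iint e^{i\omega^\top x}v(y)\{g_{l+1}(x,y)-g_l(y)\}\,dy\,dx+\frac\beta s=\alpha+\beta\Sigma_s,$$
where $\beta=\int v(y)g_l(y)\sum_{p=1}^le^{i\omega^\top y_p}\,dy$. Hence $\Psi_s=(\Phi_s-\beta j_s)/\alpha$ satisfies
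$$\langle\Psi_s,j_s\rangle=1,\qquad\Pi_t\Psi_s=\Psi_t\quad(t\ge s).$$

*Step 3: strict improvement.* Put $a(u)=\Sigma_{\lambda(u)}^{-1}-\int_I\Sigma_\lambda^{-1}$. This function has integral zero. It is not identically zero, because $\lambda$ is not constant. For $c\le1$ and $s=c\lambda(u)$, define
$$Q_c(u)=V_2(\lambda)\Sigma_{\lambda(u)}^{-2}\,j_s\otimes j_s-\delta\,a(u)\,(\Psi_s\otimes j_s+j_s\otimes\Psi_s).$$
It satisfies the constraint in Lemma A.1(iii) for $c\lambda$. All the inner products involved are polynomials in $1/s$, so we may let $c\uparrow1$. This gives
$$V(\lambda-)\le\int_I\|Q_1\|^2=V_2(\lambda)-4\delta V_2(\lambda)\int_Ia^2+O(\delta^2).$$
A small $\delta>0$ proves (ii).

**Proof of (iii).** Fix $a\in(0,1)$ and $\delta>0$. Let $Z$ be the Cox process with random intensity
$$\rho\Big\{1-a+\frac1{a|B_\delta|}\sum_y\mathbf 1_{B_\delta}(x-y)\Big\},$$
where $y$ ranges over a Poisson process of intensity $a^2$, and $\rho>\max\lambda$. At level $s$, it consists of a Poisson background and clusters whose sizes are Poisson with mean $\mu=s/a$. Consider the close-pair field
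$$\Phi_s(B)=\frac a{s^2}\sum_{x\ne y\in X_s}\mathbf 1\{x\in B,\ |x-y|\le2\delta\}.$$
It satisfies $\Pi_t\Phi_s=\Phi_t$ for $t\ge s$.

Pairs not contained in one cluster contribute a field of squared norm $O(\delta^d)$, by the Mecke formula. A cluster of size $N$ gives mass $N/(a\mu)$ to $j_s$, and mass $N(N-1)/(a\mu^2)$ to $\Phi_s$. As $\delta\to0$, the compound Poisson covariance formula therefore gives
$$\|j_s\|^2\to1+\frac1s,\qquad\langle\Phi_s,j_s\rangle\to1+\frac2\mu,\qquad\|\Phi_s\|^2\to1+\frac4\mu+\frac2{\mu^2}.$$
Next let $a\to0$. With $e_s=j_s-\Phi_s$, we obtain
$$\|\Phi_s\|^2\to1,\qquad\langle\Phi_s,e_s\rangle\to0,\qquad\|e_s\|^2\to1/s .$$
All these limits are uniform over compact sets of levels.

Apply Lemma A.1(iii) to
$$Q=\Phi\otimes\Phi+\frac{\lambda}{\int_I\lambda}(\Phi\otimes e+e\otimes\Phi)+\frac{\lambda^2}{\int_I\lambda^2}\,e\otimes e,$$
with the fields taken at level $c\lambda(u)$, and let $c\uparrow1$. In the above limit in $\delta$ and $a$, this yields
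$$\limsup V(\lambda-)\le1+\frac2{\int_I\lambda}+\frac1{\int_I\lambda^2},\qquad V_2(\lambda)\to\Big\{\int_I\frac{\lambda^2}{(1+\lambda)^2}\Big\}^{-1}.$$
Finally, take a profile with $\int_I\lambda=1$ and with $\lambda\le\epsilon$ outside a set of volume $\epsilon$. The first bound is at most $4$, while the second limit is at least $1/(\epsilon+\epsilon^2)$. Since $\epsilon>0$ is arbitrary, the ratio is unbounded. ∎
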